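\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dd}{\mathsf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\large On the exact order of the normal approximation to the product of a singular Wishart matrix and a singular Gaussian vector}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $p$ linear combinations of the elements of $\mb{Az}$, where $\mb A$ is a Wishart matrix with $n$ degrees of freedom and $\mb z$ is an independent Gaussian vector. Their total variation distance from the normal distribution with the same mean and covariance matrix is determined up to universal constant factors. No other normal distribution achieves a smaller order. The result holds for all sample sizes and dimensions, and the two covariance matrices may be singular and unrelated. It gives a necessary and sufficient condition for asymptotic normality when $p$ grows. For proportional covariance matrices with comparable non-zero eigenvalues the condition is $p=o(n)$, while in a one-factor model it is $p=o(n^{2/5})$. The proof uses a stochastic representation of the product in terms of a gamma variable and a uniform point on a sphere.
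\end{abstract}

\noindent AMS Classification: 60E05, 60F05, 62E17, 62E20, 62H10

\noindent Keywords: singular Wishart distribution, stochastic representation, total variation distance, high-dimensional asymptotics

\section{Introduction}

In a normal sample, the mean vector is Gaussian and the matrix of centred sums of squares is an independent Wishart matrix (see \cite[Chapter 3]{Mui}). Many statistics depend on both. The product $\mb{Az}$ of a Wishart matrix and an independent Gaussian vector is a basic example. It also describes the posterior distribution of discriminant coefficients and of portfolio weights under the conjugate prior.

The exact distribution of this product is well studied. Bodnar, Mazur and Okhrin \cite{BMO13,BMO15} found stochastic representations and densities. Yonenaga \cite{Yon} and Yonenaga and Suzukawa \cite{YS} obtained further representations, higher moments and an Edgeworth-type expansion. Recently, Bodnar, Kan and Mazur \cite{BKM} expressed the density as a two-dimensional integral without assuming that the two covariance matrices are proportional.

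Less is known in high dimension. Bodnar, Mazur and Parolya \cite{BMP} proved a central limit theorem for one linear combination of the elements of $\mb{Az}$. Our starting point is the paper of Bodnar, Mazur, Muhinyuza and Parolya \cite{BMMP}. It treats a fixed number of linear combinations when $\mb A\sim\mathcal W_k(n,\bSigma)$, $\mb z\sim\mathcal N_k(\bmu,\kappa\bSigma)$ and $\bSigma$ has rank $r<k$. It assumes that $r/n$ converges, that $\kappa r=O(1)$, that the non-zero eigenvalues of $\bSigma$ stay away from zero and infinity, and that $\bmu$ and the coefficient vectors have bounded coordinates in the eigenbasis. These theorems give no rate, and they do not say how many linear combinations can be approximated jointly.

Total variation bounds are available for related objects. Nourdin and Peccati \cite{NP} showed that the third and fourth cumulants give the exact rate for a real variable in a fixed Wiener chaos. Celli and Peccati \cite{CP} treated conditionally Gaussian vectors, with constants that depend on the dimension. Li and Woodruff \cite{LW} treated products of independent standard Gaussian matrices. The vector $\mb{Az}$ has components in three different chaoses, and we need upper and lower bounds that are uniform in its dimension and in its parameters.

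We determine the distance between $\mb{MAz}$ and the normal family, up to universal constants, for a $p\times k$ matrix $\mb M$ and arbitrary covariance matrices of $\mb A$ and $\mb z$ (Theorem \ref{thmain}). The answer is an explicit function of the parameters, and its form is modelled on the theorem of \cite{NP}. A necessary and sufficient condition for asymptotic normality follows. In the model of \cite{BMMP}, only the eigenvalue assumption needs to be kept. The convergence then holds in total variation if and only if $p=o(n)$. To our knowledge, neither the rate nor the criterion was known, even for $p=1$.

Section 2 develops expansions of densities whose errors do not depend on the dimension. Section 3 contains the stochastic representation, the cumulants, the main theorem and its asymptotic consequences. Section 4 evaluates the finite sample error in three models, and Section 5 summarizes.

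\section{Preliminary results}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{op}$ is the operator norm. The standard normal distribution in any dimension is $\gamma$, and its density is $\varphi$. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable, or of a function under $\gamma$. The law of $\mb x$ is $\mathcal L(\mb x)$. The total mass of the absolute value of a signed measure is $\|\cdot\|_{var}$, and $d_{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_{var}$.

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ may depend on the order of a moment or on the degree of a polynomial. It never depends on a dimension or on a parameter of the model.

Two standard facts are used (see \cite[Chapters 3--5]{Jan}, in particular Theorem 5.10).
\begin{description}
\item[(F1)] If $\psi$ is a real or complex polynomial of bounded degree in independent standard normal variables, then $\|\psi\|_m\asymp\|\psi\|_2$ for $1\le m<\infty$.
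\item[(F2)] Let $\He_j=(-1)^j\varphi^{-1}\nabla^j\varphi$. Every polynomial is an orthogonal sum of terms $\langle K,\He_j\rangle$ with symmetric tensors $K$, and $\|\langle K,\He_j\rangle\|_2^2=j!\|K\|^2$. Consequently, for $Q$ of bounded degree, $\sum_{i,j}\|\partial_i\partial_jQ\|_2^2\lesssim\|Q\|_2^2$ and $\|\tr\nabla^2Q-\mb t^T\nabla Q\|_2\lesssim\|Q\|_2$.
\end{description}

Let $0<\delta\le1$. We say that a random vector $\mb x$ \emph{admits a $\delta$-expansion} if there are real polynomials $Q_1,Q_2$ with
\begin{equation}\label{exp}
\deg Q_j\le4j,\qquad\|Q_j\|_2\lesssim\delta^j,\qquad
\|\mathcal L(\mb x)-(1+Q_1+Q_2)\gamma\|_{var}\lesssim\delta^3 .
\end{equation}
This property passes to $\mb{Px}$ whenever $\mb P$ has orthonormal rows. Indeed, $Q_j$ is then replaced by a conditional expectation under $\gamma$, which increases neither its degree nor its norm.

Throughout, $N=n+1$. For $p\le N$, the vector $\mb u$ consists of the first $p$ coordinates of a uniform point on the unit sphere of $\mathbb R^N$.

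Proposition \ref{p1} is the main tool. It concerns a Gaussian vector perturbed by a noise whose scale depends on that vector and need not be concentrated. The proof combines two known devices: a rotation of Gaussian space through a random angle, in the spirit of \cite{UZ}, and the contour integral proof of Lagrange's inversion formula \cite[\S7.32]{WW}.

\begin{proposition}\label{p1}
Let $\bxi\sim\mathcal N_k(\mb0,\mb I_k)$ be independent of $\mb u$. Let $s\ge0$ be a polynomial of degree at most two with $\E s(\bxi)=1$ and $\Var s(\bxi)=v$. Let $p\le k$, and let $\mb C:p\times k$ and a positive definite $\mb B$ satisfy $\mb{CC}^T+\mb B=\mb I_p$. If $\delta^2=p/n+v\|\mb B\|^2\le1$, then
\[
\mb V=\mb C\bxi+\sqrt{Ns(\bxi)}\,\mb B^{1/2}\mb u
\]
admits a $\delta$-expansion.
\end{proposition}

\begin{proof}
By the singular value decomposition and rotation invariance, we may assume that $\mb C=(\operatorname{diag}(c_j),\mb0)$ and $\mb B=\operatorname{diag}(\beta_j)$ with $c_j^2+\beta_j=1$. Let $\mb w=(\bxi,\mb g)$ be standard normal in $\mathbb R^{k+N}$. Regard $s$ and $q=\|\mb g\|^2/N$ as functions of $\mb w$, and put $\rho=\sqrt{s/q}$. Then
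\[
\mb V\stackrel d=\big(c_j\xi_j+\rho(\mb w)\sqrt{\beta_j}\,g_j\big)_{j\le p}.
\]
For $\sigma\in\mathbb C$, let $\mb T_\sigma$ be the matrix that acts by
\[
(\xi_j,g_j)\mapsto\big(c_j\xi_j+\sigma\sqrt{\beta_j}\,g_j,\ -\sigma\sqrt{\beta_j}\,\xi_j+c_jg_j\big),\qquad j\le p,
\]
and fixes the other coordinates. Let $\nu$ be the average of the laws of $\mb T_{\rho(\mb w)}\mb w$ and $\mb T_{-\rho(\mb w)}\mb w$. By the symmetry $\mb g\mapsto-\mb g$, the first $p$ coordinates have law $\mathcal L(\mb V)$ under $\nu$. It therefore suffices to prove \eqref{exp} for $\nu$.

\emph{Step 1: bounds for complex $\sigma$.} Choose $R\ne1$ with $1/40\le R\|\mb B\|\le1/20$, and let $|\sigma^2-1|\le2R$. We have $\mb T_\sigma\mb T_\sigma^T=\mb T_\sigma^T\mb T_\sigma=\mb D_\sigma$. Here $\mb D_\sigma$ is diagonal, with entry $d_j=1+(\sigma^2-1)\beta_j$ in positions $j$ and $k+j$ for $j\le p$, and entry one elsewhere. Put $e_j=1-1/d_j$. Then $|d_j-1|\le0.1$, $|\sigma|^2\beta_j\le1.1$ and $\sum_j|e_j|^2\le1/81$. In particular, $\mb J_\sigma=\mb T_\sigma^{-1}=\mb T_\sigma^T\mb D_\sigma^{-1}$ satisfies $\|\mb J_\sigma\|_{op}\le3$. Define
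\[
\ell_\sigma(\mb t)=\prod_{j\le p}(1-e_j)\exp\big(e_j(t_j^2+t_{k+j}^2)/2\big).
\]
For real $\sigma$, the law of $\mb T_\sigma\mb w$ is $\ell_\sigma\gamma$. For complex $\sigma$,
\begin{equation}\label{ell}
\|\ell_\sigma\|_4^4=\prod_{j\le p}\frac{|1-e_j|^4}{1-4\operatorname{Re}e_j}\lesssim1,
\end{equation}
because the logarithm of the $j$th factor is $O(|e_j|^2)$.

A real quadratic $\psi(\mb t)=\psi_0+\mb a^T\mb t+\mb t^T\mb{Kt}$, with $\mb K$ symmetric, has variance $\|\mb a\|^2+2\|\mb K\|^2$ under $\gamma$. Moreover,
\[
\psi(\mb J_\sigma\mb t)-\int\psi\,d\gamma=\mb a^T\mb J_\sigma\mb t+\big(\mb t^T\mb J_\sigma^T\mb K\mb J_\sigma\mb t-\tr\mb J_\sigma^T\mb K\mb J_\sigma\big)+\tr\big(\mb K(\mb D_\sigma^{-1}-\mb I)\big).
\]
Each term has $L^m$ norm $\lesssim\|\mb a\|+\|\mb K\|$. Hence $s_\sigma(\mb t)=s(\mb J_\sigma\mb t)$ and $q_\sigma(\mb t)=q(\mb J_\sigma\mb t)$ satisfy $\|s_\sigma-1\|_m\lesssim\sqrt v$ and $\|q_\sigma-1\|_m\lesssim n^{-1/2}$. Put
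\[
\Delta_\sigma=\frac{s_\sigma-1-\sigma^2(q_\sigma-1)}{\sigma^2-1},\qquad
\Theta_\sigma=\frac{s_\sigma-q_\sigma}{\sigma^2-1}=\Delta_\sigma+q_\sigma-1 .
\]
Since $\|\mb B\|\le\sqrt p$, we get for $R\le|\sigma^2-1|\le2R$ that
\begin{equation}\label{small}
\|\Delta_\sigma\|_m+\|\Theta_\sigma\|_m\lesssim\|\mb B\|\big(\sqrt v+n^{-1/2}\big)+n^{-1/2}\lesssim\delta .
\end{equation}

\emph{Step 2: a set of large measure.} Let $\mathcal D=\{\sigma:|\sigma^2-1|<R\}$. Let $\mathcal G$ be the open set of those $\mb t\in\mathbb R^{k+N}$ for which $\max_{\sigma\in\partial\mathcal D}|\Delta_\sigma(\mb t)|<1/2$. If $R>1$, we also require $s_0(\mb t)>0$, which excludes only a null set.

For fixed $\mb t$, the numerator $P(\sigma)$ of $\Delta_\sigma$ is holomorphic. Thus $\omega\mapsto|P(\sqrt\omega)|^6+|P(-\sqrt\omega)|^6$ is subharmonic on $|\omega-1|\le2R$; it is continuous at $\omega=0$, so that point is removable. By Poisson's formula, its maximum on $|\omega-1|=R$ is at most three times its mean on $|\omega-1|=2R$. Now \eqref{small} and Markov's inequality give
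\begin{equation}\label{good}
\gamma(\mathcal G^c)\lesssim\delta^6 .
\end{equation}

\emph{Step 3: change of variables.} Fix $\mb t\in\mathcal G$ and consider
\[
F(\sigma,\mb t)=\sigma^2q_\sigma(\mb t)-s_\sigma(\mb t)=(\sigma^2-1)(1-\Delta_\sigma(\mb t)).
\]
By Rouch\'e's theorem, $F$ has exactly two zeros in $\mathcal D$, counted with multiplicity. It is positive at $\pm\sqrt{1+R}$. It is negative at $\pm\sqrt{1-R}$ if $R<1$, and at $0$ if $R>1$. Hence the zeros are real and simple, $\sigma_-<0<\sigma_+$, and $\partial_\sigma F$ has the sign of $\sigma$ at each of them. They are smooth functions of $\mb t$.

At these zeros $q_\sigma>0$. Otherwise $q_\sigma$ and $s_\sigma$, which are non-negative for real $\sigma$, would both vanish together with their derivatives, and the zero would not be simple. It follows that $\mb w_\pm(\mb t)=\mb J_{\sigma_\pm(\mb t)}\mb t$ satisfies $\sigma_\pm=\pm\rho(\mb w_\pm)$ and $\mb T_{\pm\rho(\mb w_\pm)}\mb w_\pm=\mb t$. In particular, each map $\mb w_\pm$ is injective on $\mathcal G$.

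Write $\dot{\mb J}_\sigma=\partial_\sigma\mb J_\sigma$. The derivative of $\mb w_\pm$ is $\mb J_\sigma-\dot{\mb J}_\sigma\mb t\,(\nabla_{\mb t}F)^T/\partial_\sigma F$ at $\sigma=\sigma_\pm$. The chain rule gives
\[
(\nabla_{\mb t}F)^T\mb J_\sigma^{-1}\dot{\mb J}_\sigma\mb t=\partial_\sigma F-2\sigma q_\sigma .
\]
By the determinant formula for a rank-one perturbation, the Jacobian of $\mb w_\pm$ equals $\det\mb J_\sigma\cdot2\sigma q_\sigma/\partial_\sigma F>0$. Also $\varphi(\mb J_\sigma\mb t)\det\mb J_\sigma=\ell_\sigma(\mb t)\varphi(\mb t)$. Changing variables and applying the residue theorem, we obtain
\begin{equation}\label{minor}
\nu\ge L\,\mb 1_{\mathcal G}\,\gamma,\qquad
L=\sum_{\sigma\in\{\sigma_-,\sigma_+\}}\frac{\ell_\sigma\,\sigma q_\sigma}{\partial_\sigma F}
=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\ell_\sigma\,\sigma q_\sigma}{F}\,d\sigma .
\end{equation}

\emph{Step 4: expansion.} For a function $G$ on $\partial\mathcal D$, put
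\[
[G]=\frac1{2\pi i}\oint_{\partial\mathcal D}G(\sigma)\frac{\sigma\,d\sigma}{\sigma^2-1}.
\]
This is the mean of $(G(\sigma)+G(-\sigma))/2$ when $\sigma^2$ is uniform on the circle $|\sigma^2-1|=R$. Since $\ell_{\pm1}=1$, we have $[\ell_\sigma]=1$. Therefore, on $\mathcal G$,
\[
L=\Big[\ell_\sigma\Big(1+\frac{\Theta_\sigma}{1-\Delta_\sigma}\Big)\Big]
=1+L_1+L_2+\Big[\frac{\ell_\sigma\Theta_\sigma\Delta_\sigma^2}{1-\Delta_\sigma}\Big],\qquad
L_j=[\ell_\sigma\Theta_\sigma\Delta_\sigma^{j-1}].
\]
The functions $L_j$ are defined for all $\mb t$. By \eqref{ell}, \eqref{small}, \eqref{good} and H\"older's inequality,
\begin{equation}\label{Lexp}
\|L_j\|_2\lesssim\delta^j,\qquad\|L\mb 1_{\mathcal G}-1-L_1-L_2\|_1\lesssim\delta^3 .
\end{equation}
The integrand defining $L_j$ has poles only at $\pm1$, of order at most $j+1$. At these points, $\partial_\sigma^i\ell_\sigma$ is a real polynomial in $\mb t$ of degree at most $2i$. The numerator of $\Theta_\sigma\Delta_\sigma^{j-1}$ has degree at most $2j$ in $\mb t$. So $L_j$ is a real polynomial of degree at most $4j$.

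It remains to bound the mass lost in \eqref{minor}. For every polynomial $\psi$,
\[
\int\ell_\sigma(\mb t)\,\psi(\mb J_\sigma\mb t)\,\gamma(d\mb t)=\int\psi\,d\gamma .
\]
This is clear for real $\sigma$. It extends to all of $|\sigma^2-1|<2R$, because the left side is holomorphic by \eqref{ell} and Morera's theorem, and each component of the region contains $1$ or $-1$. Thus
\[
\int\ell_\sigma\Theta_\sigma\,d\gamma=0,\qquad
\int\ell_\sigma\Theta_\sigma\Delta_\sigma\,d\gamma=\frac{v+2\sigma^2/N}{(\sigma^2-1)^2}.
\]
The second expression has mean zero on the circle, so $\int L_1\,d\gamma=\int L_2\,d\gamma=0$. By \eqref{Lexp}, the non-negative measure $\nu-L\mb 1_{\mathcal G}\gamma$ has mass $O(\delta^3)$. Together with \eqref{Lexp}, this proves \eqref{exp} for $\nu$.
\end{proof}

The next proposition shows that the expansion is preserved under multiplication by a gamma variable. Let $a$ have the gamma distribution with shape $n$ and scale one, and put
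\begin{equation}\label{hl}
h=\frac{a-n}{\sqrt n},\qquad\lambda=\frac a{\sqrt{nN}} .
\end{equation}

\begin{proposition}\label{p2}
Let $p/n\le\delta^2\le1$. If a $p$-dimensional vector $\mb V$ admits a $\delta$-expansion and is independent of $a$, then $(h,\lambda\mb V)$ admits a $\delta$-expansion.
\end{proposition}

\begin{proof}
Let $\mathcal S_\theta$ map a signed measure on $\mathbb R^p$ to its image under $\mb t\mapsto e^\theta\mb t$. This preserves $\|\cdot\|_{var}$. For a polynomial $Q$,
\[
\partial_\theta\mathcal S_\theta(Q\gamma)=\mathcal S_\theta((\mathcal AQ)\gamma),\qquad
\mathcal AQ=(\|\mb t\|^2-p)Q-\mb t^T\nabla Q .
\]
By (F1), (F2) and $|\tr\nabla^2Q|\le\sqrt p\,\|\nabla^2Q\|$, we have $\|\mathcal AQ\|_2\lesssim\sqrt p\,\|Q\|_2$. Taylor's formula gives
\begin{equation}\label{taylor}
\Big\|\mathcal S_\theta(Q\gamma)-\sum_{i<J}\frac{\theta^i}{i!}(\mathcal A^iQ)\gamma\Big\|_{var}\lesssim(|\theta|\sqrt p)^J\|Q\|_2,\qquad J\le3 .
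\end{equation}

Put $\varepsilon=n^{-1/2}$, so that $\varepsilon\sqrt p\le\delta$. Take $\theta=\log\lambda=\log(1+\varepsilon h)-\frac12\log(1+\varepsilon^2)$. All moments of $h$ are bounded in $n$. So are those of $\log(a/n)$, since $\E(a/n)$ and $\E(a/n)^{-1/2}$ are bounded. For $x>-1$ we have $|\log(1+x)-x+x^2/2|\lesssim|x|^3(1+|\log(1+x)|)$. Hence
\[
\|\theta-\varepsilon h+\varepsilon^2(h^2+1)/2\|_4\lesssim\varepsilon^3 .
\]
Let $Q_1,Q_2$ be the polynomials in the expansion of $\mb V$. Apply \eqref{taylor} to $1,Q_1,Q_2$ with $J=3,2,1$, respectively. The conditional law of $\lambda\mb V$ given $h$ then equals $(1+R_1+R_2)\gamma$, up to a signed measure of expected norm $O(\delta^3)$, where
\[
R_1=Q_1+\varepsilon h\,\mathcal A1,\qquad
R_2=Q_2+\varepsilon h\,\mathcal AQ_1+\frac{\varepsilon^2}2\big(h^2\mathcal A^21-(h^2+1)\mathcal A1\big).
\]
As a polynomial in $(h,\mb t)$, $R_j$ has degree at most $4j$ and norm $O(\delta^j)$.

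The variable $h$ is a standardized sum of $n$ independent exponential variables. By the local Edgeworth expansion \cite[Chapter VII, Theorem 17]{Pet}, its density is
\[
\varphi(x)\big(1+\varepsilon P_1(x)+\varepsilon^2P_2(x)\big)+O\big(\varepsilon^3/(1+|x|^5)\big),
\]
with fixed polynomials $P_1,P_2$ of degrees three and six. For fixed $h$ we have $\|1+R_1+R_2\|_1\lesssim1+h^2$. Multiplying the two expansions therefore gives \eqref{exp} for $(h,\lambda\mb V)$, with the polynomials $R_1+\varepsilon P_1$ and $R_2+\varepsilon P_1R_1+\varepsilon^2P_2$.
\end{proof}

The last proposition is a standard consequence of (F1). It turns closeness of distributions into closeness of moments.

\begin{proposition}\label{p3}
There is a universal $\eta_0>0$ with the following property. Let the coordinates of $\mb y$ be polynomials of degree at most three in independent standard normal variables. Let $\psi$ be a real polynomial with $\deg\psi\le8$ and $\|\psi\|_2=1$. If
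\[
\sup_x\big|\mathbb P(\psi(\mb y)\le x)-\gamma(\psi\le x)\big|\le\eta\le\eta_0,
\]
then $\|\psi(\mb y)\|_8\lesssim1$ and $|\E\psi(\mb y)^j-\int\psi^jd\gamma|\lesssim\eta^{3/4}$ for $j=1,2$.
\end{proposition}

\begin{proof}
Let $x=\|\psi(\mb y)\|_2/2$, and assume $x>0$. By (F1) and the Paley--Zygmund inequality, $\mathbb P(|\psi(\mb y)|>x)\ge c_0$ for a universal $c_0>0$. By Chebyshev's inequality, this probability is at most $x^{-2}+2\eta$. With $\eta_0=c_0/4$ we get $x\lesssim1$, and (F1) gives the first claim. The difference of the $j$th moments is then $\lesssim\int_0^\infty t^{j-1}\min\{\eta,t^{-8}\}\,dt\lesssim\eta^{3/4}$.
\end{proof}

\section{Main results}

Let $\mb A\sim\mathcal W_k(n,\bSigma)$, that is, $\mb A=\sum_{i=1}^n\mb x_i\mb x_i^T$ with independent $\mb x_i\sim\mathcal N_k(\mb0,\bSigma)$. Let $\mb z\sim\mathcal N_k(\bmu,\bPsi)$ be independent of $\mb A$. The integers $n,k\ge1$ and the positive semi-definite matrices $\bSigma,\bPsi$ are arbitrary, and $r=\operatorname{rank}\bSigma$. Let $\mb M$ be a $p\times k$ matrix of constants. We assume only that
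\[
\mb M\bSigma\mb M^T\ \text{is non-singular},\qquad\tau=\tr(\bSigma\bPsi)+\bmu^T\bSigma\bmu>0 .
\]
Neither condition restricts generality. If $\tau=0$, then $\mb{Az}=\mb0$. If $\mb M\bSigma\mb M^T$ is singular, some coordinates of $\mb{MAz}$ are linear functions of the others and can be deleted. The whole vector $\mb{Az}$ corresponds to $p=r$.

\subsection{Finite sample results}

The representation in \cite[Theorem 1]{BMMP} requires $p<r\le n$ and involves the square root of a random matrix. In the following one, the matrix under the square root is constant. The proof starts from the classical description of a sample product moment as a weighted difference of two $\chi^2$ variables (cf.\ \cite{WB}).

\begin{theorem}\label{threp}
Let $p\le n+1$, and let $a$, $\mb u$ and $\mb z$ be independent. Then
\[
\mb{MAz}\stackrel d=a\Big(\mb M\bSigma\mb z+\sqrt{\mb z^T\bSigma\mb z}\,(\mb M\bSigma\mb M^T)^{1/2}\mb u\Big).
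\]
\end{theorem}

\begin{proof}
Condition on $\mb z$ and fix $\mb l\in\mathbb R^p$. Put $\mb t_1=\bSigma^{1/2}\mb M^T\mb l$, $\mb t_2=\bSigma^{1/2}\mb z$, $\alpha=\mb t_1^T\mb t_2$ and $\beta=\|\mb t_1\|\|\mb t_2\|$. Apart from zeros, the eigenvalues of $(\mb t_1\mb t_2^T+\mb t_2\mb t_1^T)/2$ are $(\alpha\pm\beta)/2$. Hence, for independent $\zeta_1,\zeta_2\sim\chi^2_n$,
\[
\mb l^T\mb{MAz}\stackrel d=\frac{\alpha+\beta}2\zeta_1+\frac{\alpha-\beta}2\zeta_2
=\frac{\zeta_1+\zeta_2}2\Big(\alpha+\beta\,\frac{\zeta_1-\zeta_2}{\zeta_1+\zeta_2}\Big).
\]
The first factor is distributed as $a$. The ratio is independent of it and has density proportional to $(1-x^2)^{n/2-1}$ on $(-1,1)$, which is the density of $u_1$. By rotation invariance, $\sqrt{\mb z^T\bSigma\mb z}\,\mb l^T(\mb M\bSigma\mb M^T)^{1/2}\mb u\stackrel d=\beta u_1$. The Cram\'er--Wold theorem completes the proof.
\end{proof}

We now introduce the quantities that govern the normal approximation:
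\begin{align*}
\bGamma&=\tau\,\mb M\bSigma\mb M^T+N\,\mb M\bSigma\bPsi\bSigma\mb M^T,&
\bOmega&=\bGamma+\mb M\bSigma\bmu\bmu^T\bSigma\mb M^T,\\
\mb B&=\tau\,\bGamma^{-1/2}\mb M\bSigma\mb M^T\bGamma^{-1/2},&
\mb C&=\sqrt N\,\bGamma^{-1/2}\mb M\bSigma\bPsi^{1/2},\\
\mb b&=\bGamma^{-1/2}\mb M\bSigma\bmu,&
\mb f&=2\tau^{-1}\mb C\bPsi^{1/2}\bSigma\bmu,\\
v&=\tau^{-2}\big(2\tr((\bSigma\bPsi)^2)+4\bmu^T\bSigma\bPsi\bSigma\bmu\big),&
\mb H&=2\tau^{-1}\mb C\bPsi^{1/2}\bSigma\bPsi^{1/2}\mb C^T .
\end{align*}
Here $v$ is the squared coefficient of variation of $\mb z^T\bSigma\mb z$. The matrix $\mb B$ is the share of $\bGamma$ that comes from the spherical term in Theorem \ref{threp}. We identify a homogeneous polynomial with its symmetric coefficient tensor, and put
\begin{gather}
K_3(\mb l)=\frac{2(\mb b^T\mb l)^3+6(\mb b^T\mb l)\|\mb l\|^2}{\sqrt n}+\frac{3(n+2)}{\sqrt{nN}}(\mb f^T\mb l)(\mb l^T\mb{Bl}),\label{K3}\\
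\delta^2=\frac pn+v\|\mb B\|^2,\qquad
\Lambda=\|K_3\|+\|\mb B\|\|\mb H\|+\delta^2.\label{Lam}
\end{gather}

Write $\mb z=\bmu+\bPsi^{1/2}\bxi$ and $s(\bxi)=\mb z^T\bSigma\mb z/\tau$. Then $\E s=1$, $\Var s=v$ and
\begin{equation}\label{mom}
\mb{CC}^T+\mb B=\mb I_p,\qquad\E[s\,\mb C\bxi]=\mb f,\qquad\E[s\,\mb C\bxi\bxi^T\mb C^T]=\mb{CC}^T+\mb H .
\end{equation}
Since $\|\mb C\|_{op}\le1$, we have $\|\mb f\|^2\le v$ and $\|\mb H\|^2\le2v$. Since $\bGamma\succeq\tau\mb M\bSigma\mb M^T$, we have $\|\mb b\|^2\le\bmu^T\bSigma\bmu/\tau\le1$. Therefore
\begin{equation}\label{range}
\delta^2\le\Lambda\lesssim\delta+\delta^2 .
\end{equation}

Theorem \ref{thcum} relates $\Lambda$ to the cumulants of
\[
\mb x=(n\bGamma)^{-1/2}(\mb{MAz}-n\mb M\bSigma\bmu).
\]
Its main point is that the terms of the fourth cumulant cannot cancel.

\begin{theorem}\label{thcum}
The vector $\mb{MAz}$ has mean $n\mb M\bSigma\bmu$ and covariance matrix $n\bOmega$. The third cumulant tensor of $\mb x$ is $K_3$. Its fourth cumulant tensor $K_4$ satisfies
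\[
\|K_4\|\asymp\langle K_4,\mb S_0\otimes\mb S_0\rangle\asymp\|\mb B\|\|\mb H\|+\delta^2,\qquad
\mb S_0=\frac{\mb I_p}{\sqrt p}+\frac{\mb B}{\|\mb B\|}+\frac{\mb H}{\|\mb H\|},
\]
where the last summand is omitted if $\mb H=\mb0$. In particular, $\Lambda\asymp\|K_3\|+\|K_4\|$.
\end{theorem}

\begin{proof}
Fix $\mb l\in\mathbb R^p$ and put $b=\mb b^T\mb l$, $f=\mb f^T\mb l$, $\beta=\mb l^T\mb{Bl}$ and $H=\mb l^T\mb{Hl}$. Apply Theorem \ref{threp} to the single row $\mb l^T\bGamma^{-1/2}\mb M$, which needs no restriction on $p$. With the notation \eqref{hl},
\[
\mb l^T\mb x\stackrel d=bh+\lambda V,\qquad V=\mb l^T\mb C\bxi+\sqrt{Ns\beta}\,u_1 .
\]
From \eqref{mom}, $\E u_1^2=1/N$ and $\E u_1^4=3/(N(N+2))$, we get
\[
\E V=0,\quad\E V^2=\|\mb l\|^2,\quad\E V^3=3f\beta,\quad
\E V^4=3\|\mb l\|^4+6\beta H+3\beta^2\frac{Nv-2}{N+2}.
\]
The required gamma moments are
\begin{gather*}
\E h^2=\E\lambda^2=1,\qquad\E h^3=\E\lambda^2h=\frac2{\sqrt n},\qquad\E h^4=3+\frac6n,\qquad\E\lambda^2h^2=1+\frac6n,\\
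\E\lambda^3=\frac{n+2}{\sqrt{nN}},\qquad\E\lambda^3h=\frac{3(n+2)}{n\sqrt N},\qquad\E\lambda^4=\frac{(n+2)(n+3)}{nN}.
\end{gather*}
Expanding the powers of $bh+\lambda V$ gives $\E\mb x=\mb0$, $\operatorname{Cov}\mb x=\mb I_p+\mb{bb}^T$, the third cumulant \eqref{K3}, and
\begin{equation}\label{K4}
K_4(\mb l)=\frac{6b^4}n+\frac{(12n+18)\|\mb l\|^4-6(n+2)\beta^2}{nN}+X_0+X_1+X_2+X_3,
\end{equation}
where
\begin{align*}
X_0&=\frac{36(n+2)}{n\sqrt N}\,bf\beta,&X_1&=\frac{36}n\,b^2\|\mb l\|^2,\\
X_2&=\frac{6(n+2)(n+3)}{nN}\,\beta H,&X_3&=\frac{3(n+2)}n\,v\beta^2 .
\end{align*}
Symmetrization does not increase the norm of a tensor. Hence
\[
\|K_4\|\lesssim\frac pn+\frac{\sqrt v\,\|\mb B\|}{\sqrt n}+\|\mb B\|\|\mb H\|+v\|\mb B\|^2\lesssim\|\mb B\|\|\mb H\|+\delta^2 .
\]

For the lower bound let $\|\mb l\|=1$, so that $0<\beta\le1$. The second term of \eqref{K4} is at least $6/n$, and only $X_0$ can be negative. The Cauchy--Schwarz inequality for the form $\bSigma$ gives $f^2\le2H\bmu^T\bSigma\bmu/\tau\le2H$. Since $f=\operatorname{Cov}(s,\mb l^T\mb C\bxi)$, we also have $f^2\le v(1-\beta)$. Taking the geometric mean of these bounds and using $\beta(1-\beta)\le1/4$, we find $\beta^2f^2\le(\beta H\cdot v\beta^2/2)^{1/2}$. Consequently,
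\[
X_0^2\le\frac{6(n+2)}{\sqrt{(n+1)(n+3)}}\,X_1\sqrt{X_2X_3}
\le\frac{18}{\sqrt8}\cdot\frac{(X_1+X_2+X_3)^2}8\le0.81\,(X_1+X_2+X_3)^2 .
\]
By homogeneity, for every $\mb l$,
\begin{equation}\label{pos}
K_4(\mb l)\ge\frac6n\|\mb l\|^4+0.6\,(\mb l^T\mb{Bl})(\mb l^T\mb{Hl})+0.3\,v\,(\mb l^T\mb{Bl})^2 .
\end{equation}

Now let $\mb l\sim\mathcal N_p(\mb0,\mb S_0)$. Then $\E K_4(\mb l)=3\langle K_4,\mb S_0\otimes\mb S_0\rangle\le27\|K_4\|$. For $\mb P_1,\mb P_2\in\{\mb I_p,\mb B,\mb H\}$, positive semi-definiteness gives
\[
\E(\mb l^T\mb P_1\mb l)(\mb l^T\mb P_2\mb l)\ge\tr(\mb P_1\mb S_0)\tr(\mb P_2\mb S_0)\ge\|\mb P_1\|\|\mb P_2\| .
\]
Taking expectations in \eqref{pos} finishes the proof.
\end{proof}

We come to the main theorem. Consider the standardized product
\[
\mb y=\sqrt n\,\bOmega^{-1/2}\Big(\frac1n\mb{MAz}-\mb M\bSigma\bmu\Big)
\]
and the distances
\begin{gather*}
\dd=d_{TV}(\mathcal L(\mb y),\gamma),\qquad
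\dd_{\min}=\inf_{\mb m,\mb S}d_{TV}\big(\mathcal L(\mb{MAz}),\mathcal N_p(\mb m,\mb S)\big),\\
\dd_{ell}=\sup_{\mathcal E}|\mathbb P(\mb y\in\mathcal E)-\gamma(\mathcal E)|,
\end{gather*}
where $\mathcal E$ runs over the ellipsoids centred at the origin.

\begin{theorem}\label{thmain}
For all $n,k,p,\bmu,\bSigma,\bPsi$ and $\mb M$, and with universal constants,
\begin{equation}\label{main}
\dd\asymp\dd_{\min}\asymp\min\Big\{1,\ \|K_3\|+\|\mb B\|\|\mb H\|+v\|\mb B\|^2+\frac pn\Big\}.
\end{equation}
Moreover, $\dd_{ell}\gtrsim\min\{1,\delta^{8/3}\}$. Finally, there is a universal $\delta_0>0$ such that for $\delta\le\delta_0$,
\begin{equation}\label{const}
\dd=\frac12\|Q\|_1\big(1+O(\sqrt\delta)\big),\qquad Q=\sum_{j=3}^8\frac1{j!}\big\langle\E\He_j(\mb y),\He_j\big\rangle .
\end{equation}
\end{theorem}

\begin{proof}
The coordinates of $\mb y$ are polynomials of degree at most three in standard normal variables, so Proposition \ref{p3} applies. We have $\mb y=\mb{Wx}$ with $\mb W=\bOmega^{-1/2}\bGamma^{1/2}$, and $\mb W^T\mb W=(\mb I_p+\mb{bb}^T)^{-1}$. Thus the singular values of $\mb W$ lie in $[2^{-1/2},1]$, and the cumulant tensors of $\mb y$ and $\mb x$ have comparable norms.

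\emph{Step 1: ellipsoids.} Put $\mb S=(\mb W^T)^{-1}\mb S_0\mb W^{-1}$. This matrix is positive definite and $\|\mb S\|\le6$. The polynomial $\psi(\mb t)=(\mb t^T\mb{St}-\tr\mb S)/(\sqrt2\|\mb S\|)$ has $\|\psi\|_2=1$. Since $\mb y$ is centred with identity covariance matrix, Theorem \ref{thcum} gives
\[
\E\psi(\mb y)^2-1=\frac{\langle K_4,\mb S_0\otimes\mb S_0\rangle}{2\|\mb S\|^2}\gtrsim\delta^2 .
\]
By Proposition \ref{p3}, either $\dd_{ell}>\eta_0$ or $\delta^2\lesssim\dd_{ell}^{3/4}$. This is the asserted bound on $\dd_{ell}$. If $\delta>\delta_0$, with $\delta_0$ the universal constant chosen below, it also gives $\dd\asymp1\asymp\min\{1,\Lambda\}$.

\emph{Step 2: small $\delta$.} Let $\delta\le\delta_0\le1$, so that $p\le n$. Theorem \ref{threp}, applied to $\bGamma^{-1/2}\mb M$, gives $\mb y\stackrel d=\mb W(h\mb b+\lambda\mb V)$ with $\mb V$ as in Proposition \ref{p1}. The matrix $\mb W(\mb b,\mb I_p)$ has orthonormal rows. By Propositions \ref{p1} and \ref{p2}, $\mb y$ admits a $\delta$-expansion. Let $Q_1,Q_2$ be its polynomials, and put $\pi=\mathcal L(\mb y)-(1+Q_1+Q_2)\gamma$. Then $\dd\lesssim\delta$, so $\dd\le\eta_0$ if $\delta_0$ is small.

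Let $\deg\psi\le8$ and $\|\psi\|_2=1$. Since $\E\He_1(\mb y)$ and $\E\He_2(\mb y)$ vanish, $\E\psi(\mb y)=\int\psi(1+Q)\,d\gamma$. By H\"older's inequality, Proposition \ref{p3} and (F1),
\[
\Big|\int\psi\,(Q-Q_1-Q_2)\,d\gamma\Big|=\Big|\int\psi\,d\pi\Big|
\le\|\pi\|_{var}^{5/6}\Big(\int\psi^6\,d|\pi|\Big)^{1/6}\lesssim\delta^{5/2}.
\]
Taking the supremum over $\psi$, we obtain
\begin{equation}\label{GC}
\|Q-Q_1-Q_2\|_2\lesssim\delta^{5/2},\qquad\|\mathcal L(\mb y)-(1+Q)\gamma\|_{var}\lesssim\delta^{5/2}.
\end{equation}

The tensors $\E\He_3(\mb y)$ and $\E\He_4(\mb y)$ are the third and fourth cumulants of $\mb y$. By (F2) and Theorem \ref{thcum}, the part of $Q$ of orders three and four has norm $\asymp\Lambda$. Since $\deg Q_1\le4$, \eqref{GC} shows that the part of orders five to eight has norm $\lesssim\|Q_2\|_2+\delta^{5/2}\lesssim\delta^2\le\Lambda$. By (F1),
\[
\|Q\|_1\asymp\|Q\|_2\asymp\Lambda .
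\]
The error in \eqref{GC} is $O(\sqrt\delta\,\Lambda)$, which proves \eqref{const}. For small $\delta_0$ it follows that $\dd\asymp\Lambda$, and $\Lambda\asymp\min\{1,\Lambda\}$ by \eqref{range}.

\emph{Step 3: other normal distributions.} Clearly $\dd_{\min}\le\dd$. By affine invariance, it remains to show that $\eta=d_{TV}(\mathcal L(\mb y),\mathcal N_p(\mb m,\mb S))\gtrsim\min\{1,\Lambda\}$ for arbitrary $\mb m$ and $\mb S$. We may assume that $\eta$ is below a small universal constant. Then $\mb S$ is non-singular, because for $\mb l\ne\mb0$ the non-constant polynomial $\mb l^T\mb y$ has no atoms.

Apply Proposition \ref{p3} to $\mb S^{-1/2}(\mb y-\mb m)$ and to all normalized Hermite polynomials of orders one and two. This gives
\[
\|\mb S^{-1/2}\mb m\|+\|\mb S^{-1/2}(\mb I_p+\mb{mm}^T)\mb S^{-1/2}-\mb I_p\|\lesssim\eta^{3/4}.
\]
Hence $\epsilon=\|\mb m\|+\|\mb S-\mb I_p\|\lesssim\eta^{3/4}$, and we may assume $\epsilon\le1/2$.

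The density $\varphi_t$ of $\mathcal N_p(t\mb m,\mb I_p+t(\mb S-\mb I_p))$ solves $\partial_t\varphi_t=\mathcal M\varphi_t$, where $\mathcal M=-\mb m^T\nabla+\frac12\langle\mb S-\mb I_p,\nabla^2\rangle$. By (F2), applied after standardizing $\varphi_t$, the function $|\mathcal M^j\varphi_t|$ has Lebesgue integral $O(\epsilon^j)$ for $j=1,2$ and $0\le t\le1$. By Taylor's formula, the polynomial $P=\varphi^{-1}\mathcal M\varphi$, of degree at most two, satisfies
\[
\|P\|_1\lesssim\eta^{3/4},\qquad\|\mathcal N_p(\mb m,\mb S)-(1+P)\gamma\|_{var}\lesssim\eta^{3/2}.
\]
In particular $\dd\lesssim\eta^{3/4}$. If $\delta>\delta_0$, Step 1 now gives $\eta\gtrsim1$. If $\delta\le\delta_0$, we use that $P$ is orthogonal to $Q$. By (F1) and \eqref{GC},
\[
\Lambda\lesssim\|Q\|_2\le\|Q-P\|_2\lesssim\|Q-P\|_1\lesssim\eta+\eta^{3/2}+\sqrt\delta\,\Lambda .
\]
The constants here do not depend on $\delta_0$. For small $\delta_0$ the last term can be absorbed, and $\Lambda\lesssim\eta$ follows.
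\end{proof}

\subsection{Asymptotic distribution under double asymptotic regime}

All the parameters may now vary along a sequence, with no relation imposed between them. Theorem \ref{thmain} identifies the sequences along which the product is asymptotically normal.

\begin{theorem}\label{thclt}
The following statements are equivalent:
\begin{description}
\item[(i)] $p/n\to0$ and $v\tr(\mb B^2)\to0$;
\item[(ii)] $\dd\to0$;
\item[(iii)] $\dd_{\min}\to0$;
\item[(iv)] $\dd_{ell}\to0$;
\item[(v)] $\|K_4\|\to0$.
\end{description}
For fixed $p$, they are also equivalent to $\mb y\stackrel d\longrightarrow\mathcal N_p(\mb0,\mb I_p)$.
\end{theorem}

\begin{proof}
Statement (i) says that $\delta\to0$. By \eqref{range} and Theorems \ref{thcum} and \ref{thmain}, it is equivalent to each of (ii), (iii) and (v). Its equivalence with (iv) follows from $\min\{1,\delta^{8/3}\}\lesssim\dd_{ell}\le\dd$. For fixed $p$, (ii) implies convergence in distribution. Conversely, all moments of $\mb y$ are bounded by (F1). Convergence in distribution therefore implies convergence of the fourth moments, which gives (v).
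\end{proof}

Thus, once the normal approximation is valid uniformly on centred ellipsoids, it is valid uniformly on all Borel sets. We next specialize to the model of \cite{BMMP}.

\begin{corollary}\label{cor}
Let $\bPsi=\kappa\bSigma$, so that
\begin{equation}\label{Om}
\bOmega=\mb M\bSigma\bmu\bmu^T\bSigma\mb M^T+\big[\kappa\tr(\bSigma^2)+\bmu^T\bSigma\bmu\big]\mb M\bSigma\mb M^T+(n+1)\kappa\,\mb M\bSigma^3\mb M^T .
\end{equation}
Let $L$ be the ratio of the largest to the smallest non-zero eigenvalue of $\bSigma$. Then, for all $\kappa,\bmu,\mb M,k$ and $r$,
\[
\min\Big\{1,\|K_3\|+\frac pn\Big\}\lesssim\dd\lesssim\min\Big\{\|K_3\|+L^4\,\frac pn,\ L\sqrt{\frac pn}\Big\}.
\]
In particular, if $L$ stays bounded, then $\dd\to0$ if and only if $p/n\to0$.
\end{corollary}

\begin{proof}
Put $t=N\kappa\|\bSigma\|_{op}^2/\tau$. From $2\kappa^2\tr(\bSigma^4)+4\kappa\bmu^T\bSigma^3\bmu\le4\kappa\|\bSigma\|_{op}^2\tau$ we get $v\le4t/N$. From $\bSigma^3\succeq L^{-2}\|\bSigma\|_{op}^2\bSigma$ we get $\mb B\preceq(1+t/L^2)^{-1}\mb I_p$. From $\bSigma^5\preceq\|\bSigma\|_{op}^4\bSigma$ we get $\mb H\preceq2t^2\mb B/N$. Therefore
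\[
v\|\mb B\|^2\le\frac{4tp}{N(1+t/L^2)^2}\le\frac{L^2p}N,\qquad
\|\mb B\|\|\mb H\|\le\frac{2t^2p}{N(1+t/L^2)^2}\le\frac{2L^4p}N .
\]
The claim follows from Theorem \ref{thmain} and \eqref{range}.
\end{proof}

For fixed $p$ and bounded $L$, Corollary \ref{cor} gives the asymptotic normality studied in \cite[Theorems 3 and 4]{BMMP}, with the total variation rate $O(n^{-1/2})$. It needs no condition on $r/n$ or $\kappa r$, and no bound on $\bmu$ or $\mb M$.

Two differences from the arXiv version of \cite{BMMP} should be noted. First, Theorem 4 there is printed with the centring $\mb M\bSigma\mb z$. It is deduced from Theorem 3 there, whose centring corresponds to $\mb M\bSigma\bmu$, and we use the latter. Second, the last term of \eqref{Om} appears there with the factor $\kappa/c$, where $c=\lim r/n$, and this factor has to be corrected. To see this, let $\bSigma$ be a projection of rank $n/2$, let $\bmu=\mb0$ and $\kappa=1/n$, and let $\mb M^T$ be a unit vector in the range of $\bSigma$. The exact variance \eqref{Om} tends to $3/2$, while the printed one tends to $1/2$. For $\kappa=1/n$, formula \eqref{Om} agrees asymptotically with \cite[Theorem 1]{BMP}.

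\section{Finite sample performance}

Theorem \ref{thmain} holds for every $n$, so the order of the finite sample error can be found without simulation. We do this in three models. Between them, they show that each of the four terms in \eqref{main} can be the dominant one.

\paragraph{a) Equal eigenvalues.} Let $\bSigma$ be an orthogonal projection, let $\bPsi=\kappa\bSigma$, and put $t=N\kappa/\tau$. Then $\mb B=\mb I_p/(1+t)$ and $\mb f=2t\mb b/\sqrt N$. Hence
\[
\sqrt n\,K_3(\mb l)=2(\mb b^T\mb l)^3+c_*(\mb b^T\mb l)\|\mb l\|^2,\qquad6\le c_*\le15 .
\]
This gives $\|K_3\|\asymp\|\mb b\|\sqrt{p/n}$, where the lower bound follows by pairing with $\mb b\otimes\mb I_p$. By Corollary \ref{cor},
\[
\dd\asymp\min\Big\{1,\ \|\mb b\|\sqrt{\frac pn}+\frac pn\Big\}.
\]
For $p\le n$, the error is of order $p/n$ when $\bmu=\mb0$, and of order $\sqrt{p/n}$ when $\|\mb b\|\asymp1$. The latter occurs, for example, when $\kappa=1/n$, $r\le n$ and $\bmu$ is a unit vector in the range of $\bSigma\mb M^T$. Both ends of \eqref{range} are thus attained.

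\paragraph{b) One small eigenvalue.} Let $\bSigma=\bPsi=\operatorname{diag}(1,\epsilon,0)$ with $0<\epsilon\le1$, let $\bmu=\mb0$, and let $\mb M=(0,1,0)$. Then $K_3=0$, $\tau=1+\epsilon^2$ and $1\le v\le2$. The scalars $\mb B$ and $\mb H$ satisfy $\mb B=\tau/(\tau+N\epsilon^2)$ and $\mb H\le2\epsilon^2/\tau$, so $\mb{BH}\le2/N$. Therefore
\[
\dd\asymp\frac1n+\frac1{(1+n\epsilon^2)^2}.
\]
This single coordinate is asymptotically normal if and only if $n\epsilon^2\to\infty$. The eigenvalue condition in Corollary \ref{cor} therefore cannot simply be dropped.

\paragraph{c) One pervasive factor.} Let $\bSigma=\bPsi=\operatorname{diag}(r,1,\dots,1,0,\dots,0)$ have rank $r\ge2$. Let $\bmu=\mb0$ and $\mb M=(\mb I_r,\mb0)$, so that $p=r$. Then $K_3=0$, $\tau=r^2+r-1$ and $v\asymp1$. The matrix $\mb B$ is diagonal, with $B_{11}=\tau/(\tau+Nr^2)\le1/2$ and $B_{jj}=\tau/(\tau+N)$ for $j\ge2$. Thus $\|\mb B\|\asymp\sqrt r\min\{1,r^2/n\}$. Further, $H_{11}=2(1-B_{11})r^2/\tau$ and $\|\mb H\|^2\le2v$, so $\|\mb H\|\asymp1$. We conclude that
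\[
\dd\asymp\min\Big\{1,\frac{p^{5/2}}n\Big\}.
\]
One eigenvalue proportional to the rank lowers the admissible dimension from $o(n)$ to $o(n^{2/5})$.

\section{Summary}

We have determined the total variation distance between $\mb{MAz}$ and the normal family up to universal constants, for a Wishart matrix and an independent Gaussian vector with arbitrary, possibly singular, covariance matrices. The distance has the order of the third and fourth cumulants, truncated at one, and it is given explicitly by \eqref{main}. We have not evaluated the universal constants numerically, but \eqref{const} identifies the leading term whenever the distance tends to zero.

The product is asymptotically normal exactly when $p/n\to0$ and $v\tr(\mb B^2)\to0$. For proportional covariance matrices with comparable non-zero eigenvalues, the second condition follows from the first. In that model any $o(n)$ linear combinations are jointly asymptotically normal in total variation. If $r/n\to c>0$, the whole vector $\mb{Az}$ stays at a positive distance from every normal distribution.

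\end{document}
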